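\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vr}{vr}

\title{Optimal geometric factors for empirical interpolation and greedy algorithms in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li estimated the errors of the reduced basis greedy algorithm, the generalized empirical interpolation method and the Chebyshev greedy algorithm by entropy numbers multiplied by a Banach--Mazur distance. We replace this distance by the volume ratio. We prove that the new factor is optimal in every Banach space for the reduced basis algorithm and for the best empirical interpolant, and optimal up to renorming for the Chebyshev algorithm. In particular, the Hilbert space estimate for reduced bases holds exactly in the spaces of weak cotype 2. For families with $d$ parameters and smoothness $\beta$, we improve the order $n^{1-\beta/d}$ in Li's interpolation estimate to $n^{-\beta/d}$ in every Banach space, with the same dependence on the Lebesgue constants.
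\end{abstract}

\noindent\textbf{Key words.} Empirical interpolation, reduced basis, Chebyshev greedy algorithm, entropy numbers, volume ratio, weak cotype.

\noindent\textbf{MSC codes.} 41A46, 41A65, 46B07, 65J05

\section{Introduction}
Reduced basis methods for parametrized PDEs approximate a compact set $K$ in a Banach space $X$ by the span $X_n$ of $n$ greedily chosen elements of $K$. The Empirical Interpolation Method (EIM) of \cite{BMNP} also provides an interpolation operator $\Pi_n$ onto $X_n$, which separates the parameter from the spatial variable. The corresponding errors are
\[
\sigma_n=\sup_{f\in K}\dist(f,X_n),\qquad e_n=\sup_{f\in K}\|f-\Pi_nf\|.
\]

These errors were first compared with Kolmogorov widths. Widths of order $n^{-t}$ give $\sigma_n=O(n^{-t})$ in Hilbert spaces \cite{BCDDPW}. In general Banach spaces a factor of about $\sqrt n$ is lost \cite{DPW,Woj,Nguyen}, and the bounds for the EIM also involve Lebesgue constants \cite{MMT}. Li and Siegel \cite{LS} used the entropy numbers $\varepsilon_n(\co(K))$ of the symmetric convex hull instead. Building on this, Li \cite[Theorem 3.2]{Li} proved
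\begin{equation}\label{old}
\begin{aligned}
\sigma_{n-1}&\le\bar\alpha_n^{-1}\,\delta_{X,n}\,(n!V_n)^{1/n}\varepsilon_n(\co(K)),\\
e_{n-1}&\le\Gamma_n\,\delta_{X,n}\,(n!V_n)^{1/n}\varepsilon_n(\co(K))
\end{aligned}
\end{equation}
for the weak greedy algorithm and the EIM, respectively. Here $\bar\alpha_n$ is the geometric mean of the weakness parameters, $\Gamma_n$ collects the Lebesgue constants, and $V_n$ is the volume of the Euclidean unit ball, so that $(n!V_n)^{1/n}\asymp\sqrt n$. The space enters through $\delta_{X,n}$, the supremum of the Banach--Mazur distances from its $n$-dimensional subspaces to $\ell_2^n$. The first estimate is sharp in $\ell_p$ for $p\ge2$. The case $1\le p<2$ was left open in \cite{LS}.

In this paper we identify the correct geometric factor for every space. It is the supremum $\nu_{X,n}\le\delta_{X,n}$ of the volume ratios of the $n$-dimensional subspaces. Theorem \ref{thmEIM} shows that \eqref{old} holds with $\nu_{X,n}$ in place of $\delta_{X,n}$. In $L_p$ with $1\le p<2$ this gains a factor $n^{1/p-1/2}$ and settles the question of \cite{LS}. The upper bound has a short proof, and the main work is the converse, Theorem \ref{thmsharp}. It shows that, in any given Banach space, a nondecreasing sequence can replace $\delta_{X,n}$ in the reduced basis estimate only if it dominates $\nu_{X,n}$ up to a constant.

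Any further gain must therefore use more information about $K$. The principal application in \cite{Li} is to families with $d$ parameters and smoothness $\beta$, where \eqref{old} gives $e_{n-1}\le C\Gamma_nn^{1-\beta/d}$. By a multiscale counting argument we prove in Theorem \ref{thmsmooth} that
\begin{equation}\label{newsmooth}
\sigma_{n-1}\le C\bar\alpha_n^{-1}n^{-\beta/d},\qquad e_{n-1}\le C\Gamma_nn^{-\beta/d}
\end{equation}
in every Banach space. This gains a factor $n$ over \cite{Li}, and a factor $\sqrt n$ over the width-based bounds for $\sigma_n$. The exponent $\beta/d$ is optimal.

The Chebyshev Greedy Algorithm (CGA) of Temlyakov \cite{Tem} approximates a single function from the dictionary $K$. Its entropy bound in \cite[Theorem 4.1]{Li} also contains $\delta_{X,n}$. Li and Zhang \cite{LZ} reduced this factor to a power of $\log n$ for the standard norm of $L_p$, $2<p<\infty$. They asked whether it can be reduced when only the modulus of smoothness of $X$ is controlled \cite[Remark 3.2]{LZ}. We show that it can be reduced to $\nu_{X,n}$, and that no further reduction is possible uniformly over equivalent norms with the same smoothness.

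Section \ref{secGA} fixes the notation and recalls the algorithms. Section \ref{secEIM} treats the reduced basis algorithm and the EIM, and Section \ref{secCGA} treats the CGA.

\section{Greedy Algorithms}\label{secGA}
Let $X$ be an infinite-dimensional real Banach space with dual $X'$, and let $K\subset X$ be compact. We write $\co(K)$ for the closed convex hull of $K\cup(-K)$, and $\varepsilon_n(S)$ for the infimum of the radii for which $2^n$ balls cover $S$. The unit ball of a space $Y$ is $B_Y$, the Euclidean unit ball is $B_2^n$, and $|S|$ is the volume of $S$. The letters $c,C$ denote positive constants independent of $n$.

For an $n$-dimensional normed space $Y$, set
\[
\vr(Y):=\min_{\mathcal E\subset B_Y}\big(|B_Y|/|\mathcal E|\big)^{1/n},\qquad
\nu_n=\nu_{X,n}:=\sup_{Y\subset X,\ \dim Y=n}\vr(Y),
\]
where $\mathcal E$ runs over centered ellipsoids. Since $\mathcal E\subset B_Y\subset t\mathcal E$ implies $\vr(Y)\le t$, we have $1\le\nu_{X,n}\le\delta_{X,n}\le\sqrt n$.

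Bourgain and Milman \cite{BM} proved that $\nu_n$ is bounded in terms of the cotype 2 constant of $X$. Milman and Pisier \cite{MP} proved that $\sup_n\nu_n<\infty$ if and only if $X$ has weak cotype 2. Subspaces of $L_p$ have uniformly bounded cotype 2 constants for $1\le p\le2$, and they satisfy $\delta_{X,n}\le n^{|1/2-1/p|}$ for all $p$ (see \cite{LS}). Hence
\begin{equation}\label{nuLp}
\nu_{X,n}\le Cn^{\max(0,\frac12-\frac1p)}\quad\text{for }X=W^k_p(\Omega),\quad k\ge0,\quad 1\le p\le\infty.
\end{equation}

As in \cite{LS,Li}, the algorithms will be controlled by products of successive distances. We put
\[
G_n(K):=\sup_{v_1,\dots,v_n\in K}\Big(\prod_{k=1}^n\dist\big(v_k,\spn\{v_1,\dots,v_{k-1}\}\big)\Big)^{1/n}.
\]
An algorithm stops if its error vanishes, and all later errors are then zero.

\subsection{Reduced Basis Greedy Algorithm}
Let $\alpha_n\in(0,1]$, $\bar\alpha_n=(\alpha_1\cdots\alpha_n)^{1/n}$ and $X_0=\{0\}$. Step $n$ of the \emph{weak greedy algorithm} chooses $f_n\in K$ with $\dist(f_n,X_{n-1})\ge\alpha_n\sigma_{n-1}$ and sets $X_n=\spn\{f_1,\dots,f_n\}$.

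The \emph{generalized EIM} uses a set $\mathcal L$ of bounded linear functionals on $\spn K$. It starts from $\Pi_0=0$, and step $n$ is as follows.
\begin{enumerate}
\item Choose $f_n\in K$ such that $r_n=f_n-\Pi_{n-1}f_n$ has norm $e_{n-1}$.
\item Choose $\ell_n\in\mathcal L$ maximizing $|\ell(r_n)|$. As usual, this maximum is assumed to exist and to be nonzero.
\item Let $\Pi_n$ be the projection of $\spn K$ onto $X_n=\spn\{f_1,\dots,f_n\}$ with $\ell_i(\Pi_nf)=\ell_i(f)$ for $i\le n$.
\end{enumerate}
With operator norms taken on $\spn K$, define
\[
\Lambda_n=\|\Pi_n\|,\qquad\gamma_n=\|I-\Pi_n\|\le1+\Lambda_n,\qquad\Gamma_n=\gamma_{n-1}(\gamma_1\cdots\gamma_{n-1})^{1/n}.
\]
Then $\gamma_0=1$ and $\|f-\Pi_kf\|\le\gamma_k\dist(f,X_k)$. It follows that $e_{n-1}\le\gamma_{n-1}\sigma_{n-1}$, and that $\sigma_{n-1}\le e_{k-1}\le\gamma_{k-1}\dist(f_k,X_{k-1})$ for $k\le n$. Taking geometric means as in \cite{Li}, we get
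\begin{equation}\label{reduce}
\sigma_{n-1}\le\bar\alpha_n^{-1}G_n(K),\qquad e_{n-1}\le\Gamma_nG_n(K)
\end{equation}
for the weak greedy algorithm and the EIM, respectively.

\subsection{Chebyshev Greedy Algorithm}
For the CGA we assume that, for some $s\in(1,2]$ and all $t>0$,
\begin{equation}\label{rho}
\rho_X(t):=\sup_{\|x\|=1,\ \|y\|=t}\frac{\|x+y\|+\|x-y\|}2-1\le C_Xt^s.
\end{equation}
Every $r\ne0$ then has a unique peak functional $F_r\in X'$, defined by $\|F_r\|=1$ and $F_r(r)=\|r\|$. Given a target $f$ and $f_0=0$, step $n$ of the \emph{weak CGA} chooses $g_n\in K$ with
\[
|F_{f-f_{n-1}}(g_n)|\ge\alpha_n\sup_{g\in K}|F_{f-f_{n-1}}(g)|
\]
and takes a best approximation $f_n$ to $f$ from $X_n=\spn\{g_1,\dots,g_n\}$. Let $\|f\|_{\mathcal L_1(K)}$ be the infimum of $\sum_i|c_i|$ over all expansions $f=\sum_ic_iv_i$ with $v_i\in K$. The last display in the proof of \cite[Theorem 4.1]{Li} shows that
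\begin{equation}\label{reduceCGA}
\|f-f_n\|\le2^{1+\frac1s}C_X^{\frac1s}\,\bar\alpha_n^{-1}n^{\frac1s-1}\|f\|_{\mathcal L_1(K)}\,G_n(K).
\end{equation}

\section{Convergence of the EIM}\label{secEIM}
\subsection{Error Bounds in Banach Spaces}
The first lemma refines the volume comparison of \cite[Lemma 3.1]{LS}. Relations between determinants and volume ratios go back to \cite{PT,Geiss}.

\begin{lemma}\label{lemdet}
Let $v_1,\dots,v_n\in K$, and let $\lambda_1,\dots,\lambda_n$ be functionals of norm at most one on their span. Then both $|\det(\lambda_i(v_j))|^{1/n}$ and $G_n(K)$ are at most
\[
\nu_n(n!V_n)^{1/n}\varepsilon_n(\co(K)).
\]
\end{lemma}
\begin{proof}
We may assume that $Y=\spn\{v_1,\dots,v_n\}$ has dimension $n$. Identify $Y$ with $\mathbb R^n$ so that $B_2^n$ is the ellipsoid of largest volume in $B_Y$. Then $|B_Y|\le\nu_n^nV_n$ and $\|\lambda_i\|_2\le1$. For $S=\co\{v_1,\dots,v_n\}$, Hadamard's inequality gives
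\[
|\det(\lambda_i(v_j))|\le|\det(v_1,\dots,v_n)|=2^{-n}n!\,|S|.
\]
A ball of $X$ of radius $\varepsilon$ meets $Y$ in a convex set $D$ with $\frac12(D-D)\subset\varepsilon B_Y$. By the Brunn--Minkowski inequality, $|D|\le\varepsilon^n|B_Y|$. Hence $|S|\le2^n\varepsilon_n(\co(K))^n\nu_n^nV_n$, which proves the determinant bound.

By the Hahn--Banach theorem we can choose $\lambda_k$ to vanish on $v_1,\dots,v_{k-1}$, with $\lambda_k(v_k)=\dist(v_k,\spn\{v_1,\dots,v_{k-1}\})$. The matrix is then triangular, and the bound for $G_n(K)$ follows.
\end{proof}

\begin{theorem}\label{thmEIM}
The weak greedy algorithm and the generalized EIM satisfy, respectively,
\begin{align}
\sigma_{n-1}&\le\bar\alpha_n^{-1}\,\nu_{X,n}\,(n!V_n)^{1/n}\varepsilon_n(\co(K)),\label{newRB}\\
e_{n-1}&\le\Gamma_n\,\nu_{X,n}\,(n!V_n)^{1/n}\varepsilon_n(\co(K)).\label{newEIM}
\end{align}
If moreover $\theta\|g\|\le\sup_{\ell\in\mathcal L}|\ell(g)|\le\|g\|$ on $\spn K$ for some $\theta>0$, then
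\begin{equation}\label{best}
\min_{0\le k<n}e_k\le\theta^{-1}\nu_{X,n}\,(n!V_n)^{1/n}\varepsilon_n(\co(K)),
\end{equation}
and $e_{n-1}$ is at most $\gamma_{n-1}$ times the right-hand side.
\end{theorem}
\begin{proof}
The first two estimates follow from \eqref{reduce} and Lemma \ref{lemdet}. Since $r_k-f_k\in X_{k-1}$ and $\ell_i(r_k)=0$ for $i<k$, we have
\[
|\det(\ell_i(f_j))_{i,j\le n}|=\prod_{k=1}^n|\ell_k(r_k)|\ge\theta^ne_0\cdots e_{n-1}.
\]
Lemma \ref{lemdet} now gives \eqref{best}. Finally, $e_{n-1}\le\gamma_{n-1}\sigma_{n-1}\le\gamma_{n-1}\min_{k<n}e_k$.
\end{proof}

Inserting \eqref{nuLp} gives the following bound. The corresponding exponent in \cite[Corollary 3.3]{Li} is $\frac12+|\frac12-\frac1p|$.

\begin{corollary}
For $X=W^k_p(\Omega)$ with $1\le p\le\infty$, the EIM satisfies
\[
e_{n-1}\le C\,\Gamma_n\,n^{\max(\frac12,1-\frac1p)}\varepsilon_n(\co(K))
\]
with an absolute constant $C$. The weak greedy error $\sigma_{n-1}$ satisfies the same bound with $\bar\alpha_n^{-1}$ in place of $\Gamma_n$.
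\end{corollary}

The pivot product used for \eqref{best} is the tool by which Gilles \cite{Gilles} analyzes pivoted LU. In the uniform norm, Ullrich \cite{Ullrich} proved that some sampling method attains the order $n\varepsilon_n$. The proof of \eqref{best} also applies to the stabilized EIM of \cite{LWZ}, because its point exchanges only increase the modulus of the determinant. That method has $\theta=1$ and $\Lambda_n\le\tau n$, so its error bound $C\tau^2n^3\varepsilon_n(\co(K))$ improves to $C\tau n^2\varepsilon_n(\co(K))$.

\subsection{Sharpness in Every Banach Space}
We use two known covering estimates, both with absolute constants. The first is Pisier's theorem on regular ellipsoids \cite[Chapter 7]{Pisier}: every $n$-dimensional normed space $Y$ can be identified with $\mathbb R^n$ so that
\begin{equation}\label{pisier}
\varepsilon_j(B_2^n)_Y\le\frac{Cn}{j+1},\qquad\varepsilon_j(B_Y)_{\ell_2}\le\frac{Cn}{j+1},\qquad0\le j<n.
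\end{equation}
The subscript indicates the norm of the covering balls. The second is the Carl--Maurey inequality \cite{Carl}: if $z_1,\dots,z_m$ lie in a Euclidean unit ball, then
\begin{equation}\label{maurey}
\varepsilon_j(\co\{z_1,\dots,z_m\})_{\ell_2}\le C\sqrt{\frac{\log(1+\frac m{j+1})}{j+1}}\le\frac{C\sqrt m}{j+1},\qquad0\le j<m.
\end{equation}
The next lemma extracts from a large volume ratio a bounded biorthogonal system whose convex hull has small entropy.

\begin{lemma}\label{lemsystem}
Let $Y$ be an $n$-dimensional normed space. There are $1\le m\le n$, vectors $x_1,\dots,x_m\in Y$ and functionals $\lambda_1,\dots,\lambda_m\in Y'$ such that
\[
\lambda_i(x_j)=\delta_{ij},\qquad\|\lambda_i\|\le1,\qquad\|x_i\|\le4,
\]
and, with an absolute constant $C$,
\begin{equation}\label{system}
\varepsilon_j(\co\{x_1,\dots,x_m\})_Y\le\frac{Cm^{3/2}}{j^2\vr(Y)},\qquad1\le j\le m.
\end{equation}
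\end{lemma}
\begin{proof}
Use the identification in \eqref{pisier} and set
\[
a_i=\min_{\operatorname{codim}H<i}\ \max_{z\in H,\ \|z\|_2=1}\|z\|,\qquad1\le i\le n.
\]
Let $k$ be an index at which $ia_i$ is largest. Put $a=a_k$ and $A=ka/n$, so that $a_i\le An/i$ for all $i$.

\emph{Step 1: $\vr(Y)\le CA$.} Let $2^L\le n<2^{L+1}$ and $t_l=n2^{-l}$ for $0\le l\le L$. Let $H_l$ be the intersection of fixed minimizing subspaces for $a_1,a_2,a_4,\dots,a_{2^l}$, and put $H_{L+1}=\{0\}$. Then $H_0=\mathbb R^n$ and $\operatorname{codim}H_l\le2^{l+1}$. For $l\le L$ we have $\|z\|\le At_l\|z\|_2$ on $H_l$.

Let $Z_l$ be the orthogonal complement of $H_{l+1}$ in $H_l$, so that $\dim Z_l\le4n/t_l$. If $z=\sum_lz_l$ with $z_l\in Z_l$, the Cauchy--Schwarz inequality and $\sum_lt_l^{-2}\le4$ give
\[
\|z\|\le A\sum_lt_l\|z_l\|_2\le2A\Big(\sum_lt_l^4\|z_l\|_2^2\Big)^{1/2}.
\]
Thus $B_Y$ contains the ellipsoid $\mathcal E$ with semiaxes $(2At_l^2)^{-1}$ on $Z_l$, and
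\[
(|\mathcal E|/V_n)^{1/n}\ge\frac1{2A}\exp\Big(-8\sum_l\frac{\log t_l}{t_l}\Big)\ge\frac cA.
\]
The second bound in \eqref{pisier} with $j=n-1$ gives $(|B_Y|/V_n)^{1/n}\le C$. This proves the claim.

\emph{Step 2: the system.} Since $a_{\lceil k/2\rceil}\le2a$, there is a subspace $H$ of codimension less than $\lceil k/2\rceil$ on which $\|z\|\le2a\|z\|_2$. The restriction to $H$ of a functional $\lambda_i\in B_{Y'}$ is therefore represented by a vector $y_i\in H$ with $\|y_i\|_2\le2a$.

We choose $N=\lfloor k/2\rfloor+1$ such functionals inductively. For $i\le N$, the subspace $H\cap\{y_1,\dots,y_{i-1}\}^\perp$ has codimension less than $k$. Hence it contains a vector $z$ with $\|z\|_2=1$ and $\|z\|\ge a$. Take $\lambda_i\in B_{Y'}$ with $\lambda_i(z)=\|z\|$. The Euclidean distance from $y_i$ to $\spn\{y_1,\dots,y_{i-1}\}$ is then at least $\langle y_i,z\rangle\ge a$.

For $I\subset\{1,\dots,N\}$, let $\Delta(I)$ be the $\#I$-dimensional volume of the parallelepiped spanned by $\{y_i\}_{i\in I}$, with $\Delta(\emptyset)=1$. Choose $I$ maximizing $(2/a)^{\#I}\Delta(I)$, and put $m=\#I$. Comparison with the full index set gives
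\[
4^m\ge(2/a)^m\Delta(I)\ge2^N,
\]
so $k/4\le m\le k$. Comparison with $I\setminus\{i\}$ shows that each $y_i$, $i\in I$, has Euclidean distance at least $a/2$ from $\spn\{y_j:j\in I\setminus\{i\}\}$.

Relabel $I$ as $\{1,\dots,m\}$, and let $\{x_i\}$ be the basis of $\spn\{y_1,\dots,y_m\}\subset H$ dual to $\{y_i\}$. Then $\lambda_i(x_j)=\delta_{ij}$ and $\|x_i\|_2\le2/a$, whence $\|x_i\|\le4$.

\emph{Step 3: the entropy.} Let $S=\co\{x_1,\dots,x_m\}$ and $i=\lfloor j/2\rfloor<m$. Composing the coverings in \eqref{maurey} and \eqref{pisier} gives
\[
\varepsilon_j(S)_Y\le\varepsilon_i(S)_{\ell_2}\,\varepsilon_i(B_2^n)_Y\le\frac{C\sqrt m\,n}{a\,j^2}.
\]
Since $n/a=k/A\le Cm/\vr(Y)$, we obtain \eqref{system}.
\end{proof}

\begin{theorem}\label{thmsharp}
There is an absolute constant $c>0$ with the following property. For every $X$ and $n$ there are $1\le m\le n$ and a set $K\subset X$ of $m$ elements such that
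\[
\sup_{f\in K}\dist(f,Z)\ge1\ge c\,\nu_{X,n}\sqrt m\,\varepsilon_m(\co(K))
\]
whenever $Z$ is spanned by fewer than $m$ elements of $K$. Moreover, every linear projection $P$ of $\spn K$ of rank at most $m/2$ satisfies $\sup_{f\in K}\|f-Pf\|\ge\frac12$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lemsystem} to an $n$-dimensional $Y\subset X$ with $\vr(Y)\ge\nu_n/2$, and let $K=\{x_1,\dots,x_m\}$. If $x_i$ is not among the elements spanning $Z$, then $\lambda_i$ vanishes on $Z$, so $\dist(x_i,Z)\ge1$. The second inequality is \eqref{system} with $j=m$. The last assertion follows from
\[
\sum_{i=1}^m\lambda_i(x_i-Px_i)=\operatorname{trace}(I-P)\ge m/2.\qedhere
\]
\end{proof}

\begin{corollary}\label{corchar}
For a positive nondecreasing sequence $(\phi_n)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\nu_{X,n}=O(\phi_n)$.
\item[(ii)] There is $C$ such that the greedy algorithm with all $\alpha_k=1$ satisfies $\sigma_{n-1}\le C\phi_n\sqrt n\,\varepsilon_n(\co(K))$ for all compact $K\subset X$ and all $n$.
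\item[(iii)] There is $C$ such that the EIM with $\mathcal L=B_{X'}$ satisfies $\min_{k<n}e_k\le C\phi_n\sqrt n\,\varepsilon_n(\co(K))$ for all compact $K\subset X$ and all $n$.
\end{enumerate}
In particular, (ii) and (iii) hold with $\phi_n=1$ if and only if $X$ has weak cotype 2.
\end{corollary}
\begin{proof}
By Theorem \ref{thmEIM}, (i) implies (ii) and (iii). For the set in Theorem \ref{thmsharp} we have $\sigma_{m-1}\ge1$ and $\min_{k<m}e_k\ge1$. Hence either (ii) or (iii), applied at step $m$, gives $c\nu_n\le C\phi_m\le C\phi_n$.
\end{proof}

\subsection{Convergence for Smoothly Parametrized Families}
Let $\beta>0$. We say that $K$ has \emph{smoothness $\beta$ in $d$ parameters} if it is covered by the images of finitely many maps $g:[0,1]^d\to X$ with the following property. There are $A>0$ and an integer $\kappa\ge1$ such that $\|g(\mu)\|\le A$ for all $\mu$, and
\begin{equation}\label{taylor}
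\min_{\deg P\le\kappa}\|\lambda\circ g-P\|_Q\le Ah^\beta
\end{equation}
for all $\lambda\in B_{X'}$ and all cubes $Q\subset[0,1]^d$ of side $h$. Here $P$ is a real polynomial and $\|\cdot\|_Q$ is the supremum norm on $Q$. By Taylor's formula, this covers the H\"older smooth parametrizations by compact manifolds of \cite{SX}, which are used in \cite{Li}.

For such sets we count the large distances directly. This count resembles the eluder dimension in learning theory, which was estimated for smooth functions of one variable in \cite{GL}. We need the Remez inequality of Brudnyi and Ganzburg \cite{BG}: for a cube $R\subset\mathbb R^d$ and a nonzero polynomial $P$ of degree at most $\kappa$,
\begin{equation}\label{remez}
\big|\{\mu\in R:|P(\mu)|\le\epsilon\|P\|_R\}\big|\le4d\,\epsilon^{1/\kappa}|R|,\qquad\epsilon>0.
\end{equation}

\begin{lemma}\label{lemcount}
Let $K$ have smoothness $\beta$ in $d$ parameters. For all $v_1,\dots,v_n\in K$ and $t>0$,
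\begin{equation}\label{count}
\#\big\{k:\dist(v_k,\spn\{v_1,\dots,v_{k-1}\})>t\big\}\le Ct^{-d/\beta}.
\end{equation}
Consequently $G_n(K)\le Cn^{-\beta/d}$. The constants depend only on $A,\beta,d,\kappa$ and the number of maps.
\end{lemma}
\begin{proof}
Deleting terms of the sequence cannot decrease the remaining distances. After scaling, we may therefore assume that $v_k=g(\mu_k)$ for a single map with $A=1$, that $t<1$, and that all $n$ distances exceed $t$. The Hahn--Banach theorem gives functions $\varphi_k=\lambda_k\circ g$ with $\lambda_k\in B_{X'}$ and
\[
\varphi_k(\mu_i)=0\quad(i<k),\qquad\varphi_k(\mu_k)>t.
\]

Let $M$ be the dimension of the space of polynomials of degree at most $\kappa$. Let $h=2^{-L}$ be the largest power of two with $(2M+1)h^\beta\le t$, and put $\eta=h^\beta$. Partition $[0,1]^d$ into dyadic cubes of side $h$, called cells, and let $Q_k$ be the cell containing $\mu_k$. We say that $\mu_k$ has \emph{level} $j\in\mathbb Z$ if
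\[
4^{j\beta}\eta\le\|\varphi_k\|_{Q_k}<4^{(j+1)\beta}\eta.
\]
Since $\eta<\|\varphi_k\|_{Q_k}\le1$, we have $0\le j\le L/2$.

\emph{Step 1: a cell contains at most $C(j+1)$ points of level $j$.} Let $k_1<\dots<k_r$ be the indices of these points in a cell $Q$. For $0\le i\le r$, consider the symmetric convex bodies of polynomials
\[
W_i=\big\{P:\ \deg P\le\kappa,\ \ \|P\|_Q\le2\cdot4^{(j+1)\beta}\eta,\ \ |P(\mu_{k_l})|\le\eta\text{ for }l\le i\big\}.
\]
By \eqref{taylor}, some polynomial $P_i$ is within $\eta$ of $\varphi_{k_i}$ on $Q$. It lies in $W_{i-1}$ and satisfies $P_i(\mu_{k_i})\ge2M\eta$.

Take linear coordinates in which evaluation at $\mu_{k_i}$ is the first coordinate. Let $\omega$ be the $(M-1)$-dimensional volume of the section of $W_{i-1}$ on which this coordinate vanishes. The two cones over this section with vertices $\pm P_i$ lie in $W_{i-1}$, so $|W_{i-1}|\ge4\eta\omega$. By the Brunn--Minkowski inequality no parallel section has volume larger than $\omega$, so $|W_i|\le2\eta\omega$. Thus $|W_i|/|W_{i-1}|\le\frac12$. Since $W_r$ contains $\{P:\|P\|_Q\le\eta\}$, we obtain
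\[
2^r\le|W_0|/|W_r|\le\big(2\cdot4^{(j+1)\beta}\big)^M,
\]
and hence $r\le C(j+1)$.

\emph{Step 2: at most $C2^{-bj}h^{-d}$ cells contain a point of level $j$, where $b=\min(\beta,1)/\kappa$.} This is trivial if $2^{j\beta}<2$, so assume $2^{j\beta}\ge2$. Let $R$ be a dyadic cube of side $2^jh$ containing a point of level $j$, and let $\mu_k$ be the last such point in $R$. By \eqref{taylor}, there is a polynomial $P$ with $\|\varphi_k-P\|_R\le2^{j\beta}\eta$. Then $\|P\|_R\ge\frac12\,4^{j\beta}\eta$. Every $\mu_i\in R$ with $i<k$ is a zero of $\varphi_k$, so
\[
|P(\mu_i)|\le2^{j\beta}\eta\le2\cdot2^{-j\beta}\|P\|_R.
\]
Markov's inequality gives $\|\nabla P\|_R\le C(2^jh)^{-1}\|P\|_R$. Hence
\[
|P|\le C(2^{-j\beta}+2^{-j})\|P\|_R\quad\text{on the whole cell }Q_i.
\]
By \eqref{remez}, these cells occupy at most a fraction $C2^{-bj}$ of $R$. The cell $Q_k$ occupies the fraction $2^{-jd}\le2^{-bj}$. Summing over $R$ proves the claim.

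The two steps give
\[
n\le Ch^{-d}\sum_{j\ge0}(j+1)2^{-bj}\le Ct^{-d/\beta},
\]
which is \eqref{count}. For an arbitrary sequence, it follows that the $i$-th largest distance is at most $Ci^{-\beta/d}$. Therefore $G_n(K)\le C(n!)^{-\beta/(dn)}\le Cn^{-\beta/d}$.
\end{proof}

\begin{theorem}\label{thmsmooth}
Let $K$ have smoothness $\beta$ in $d$ parameters, in an arbitrary Banach space. Then the weak greedy algorithm satisfies $\sigma_{n-1}\le C\bar\alpha_n^{-1}n^{-\beta/d}$, and the generalized EIM satisfies
\[
e_{n-1}\le C\Gamma_nn^{-\beta/d}\le C(1+\Lambda_{n-1})\Big(\prod_{k=1}^{n-1}(1+\Lambda_k)\Big)^{1/n}n^{-\beta/d}.
\]
\end{theorem}
\begin{proof}
Combine \eqref{reduce} with Lemma \ref{lemcount}.
\end{proof}

The rate for $\sigma_n$ cannot be improved. Let $\mathcal B$ be the unit ball of the H\"older space $C^\beta([0,1]^d)$, let $X=\ell_\infty(\mathcal B)$, and let $K$ be the image of $g(\mu)=(\varphi(\mu))_{\varphi\in\mathcal B}$. Given any $n$ parameters, some bump function in $\mathcal B$ of height $cn^{-\beta/d}$ vanishes at all of them. The corresponding coordinate functional shows that $\sigma_n\ge cn^{-\beta/d}$.

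As an example, let $\Omega\subset\mathbb R^d$ be bounded, let $m\ge1$ be an integer, and consider the ReLU family
\[
K_m=\{\max(w\cdot x+b,0)^m:\ \|w\|_2=1,\ b_1\le b\le b_2\}\subset L_p(\Omega).
\]
For parameters within distance $h$ of $(w_0,b_0)$, such a function differs from $(w\cdot x+b)^m\mathbf 1_{\{w_0\cdot x+b_0>0\}}$ by $O(h^m)$, and only on a slab of width $O(h)$. The latter function depends smoothly on $(w,b)$, so $K_m$ has smoothness $m+1/p$ in $d$ parameters; see also \cite{SX}. Thus
\[
e_{n-1}\le C\Gamma_n\,n^{-(m+1/p)/d},\qquad1\le p\le\infty.
\]
For $p\ge2$, this improves the exponent $\frac12-\frac1p-\frac{2m+1}{2d}$ of \cite[Section 3.3]{Li} by $(\frac12-\frac1p)(1-\frac1d)$.

\section{Convergence of the CGA}\label{secCGA}
\subsection{Error Bounds for the Weak CGA}
\begin{theorem}\label{thmCGA}
Under \eqref{rho}, the weak CGA satisfies
\[
\|f-f_n\|\le2^{1+\frac1s}C_X^{\frac1s}\,\bar\alpha_n^{-1}\nu_{X,n}\,n^{\frac1s-1}(n!V_n)^{\frac1n}\|f\|_{\mathcal L_1(K)}\,\varepsilon_n(\co(K)).
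\]
If $K$ has smoothness $\beta$ in $d$ parameters, then also
\begin{equation}\label{CGAsmooth}
\|f-f_n\|\le C\bar\alpha_n^{-1}\|f\|_{\mathcal L_1(K)}\,n^{\frac1s-1-\frac\beta d}.
\end{equation}
\end{theorem}
\begin{proof}
Insert Lemmas \ref{lemdet} and \ref{lemcount} into \eqref{reduceCGA}.
\end{proof}

For $s=2$, the order in \eqref{CGAsmooth} is the one proved in \cite{SX} for best $n$-term approximation in spaces of type 2. The entropy bounds of \cite{LS} and \cite{LZ} give this order in Hilbert spaces and, up to a logarithmic factor, in $L_p$ with $2<p<\infty$.

\subsection{Sharpness under Renorming}
We now show that the factor $n^{1/s-1/2}\nu_{X,n}$ in Theorem \ref{thmCGA} is attained in every space satisfying \eqref{rho}, after a uniformly bounded change of norm. We prescribe the residuals and their peak functionals, and then construct a norm that fits them. The construction takes a maximum in the dual space, an idea familiar from smooth convex interpolation \cite{THG}.

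\begin{theorem}\label{thmCGAsharp}
Assume \eqref{rho}. There are $c,C>0$, depending only on $s$ and $C_X$, with the following property. For every $n$ there are an integer $1\le N\le n$, a finite set $K\subset X$, a target $f$ with $\|f\|_{\mathcal L_1(K)}\le1$, and a norm $\|\cdot\|_\circ$ on $X$ such that
\begin{enumerate}
\item[(i)] $c\|x\|\le\|x\|_\circ\le C\|x\|$, and the modulus of smoothness of $\|\cdot\|_\circ$ is at most $Ct^s$;
\item[(ii)] every run of the CGA in the norm $\|\cdot\|_\circ$ with all $\alpha_k=1$ satisfies
\[
\|f-f_N\|_\circ\ge c\,N^{\frac1s-\frac12}\,\nu_{X,n}\,\varepsilon_N(\co(K)).
\]
\end{enumerate}
By (i), the right-hand side may be computed in either norm.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lemsystem} to an $n$-dimensional subspace with volume ratio at least $\nu_n/2$, and extend the $\lambda_i$ to $X$ with the same norms. If $m\ge2$, we discard fewer than half of the vectors so that $m$ becomes a power of two. Then $N=m/2$ and $S=\co\{x_1,\dots,x_m\}$ satisfy
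\begin{equation}\label{Ssmall}
\varepsilon_N(S)\le\frac C{\sqrt m\,\nu_n}.
\end{equation}
If $m=1$, then \eqref{system} and $\|x_1\|\ge1$ force $\nu_n\le C$. In that case we use instead an Auerbach basis of any two-dimensional subspace, and \eqref{Ssmall} holds with $m=2$ and $N=1$. Put $q=s/(s-1)\ge2$.

\emph{Step 1: the dictionary.} Consider the step functions on $[0,1)$ that are constant on each $J_j=[\frac{j-1}m,\frac jm)$, with the $L_2$ inner product. Let $h_1,\dots,h_m$ be the Haar basis of this space, with values in $\{0,\pm1\}$, and let $\tau_i$ be the length of the support of $h_i$. Define
\[
U\varphi=\sum_i\tau_i^{-1/q}\langle\varphi,h_i\rangle x_i\in X,\qquad
W\psi=\sum_i\tau_i^{-1/s}\langle\psi,h_i\rangle\lambda_i\in X'.
\]
Biorthogonality and Parseval's identity give $(W\psi)(U\varphi)=\langle\psi,\varphi\rangle$.

Let $J$ be an interval with endpoints on the grid. For each support length, at most two of the numbers $\langle\mathbf 1_J,h_i\rangle$ are nonzero, and $|\langle\mathbf 1_J,h_i\rangle|\le\min(|J|,\tau_i)$. Summing the geometric series over $\tau_i\le|J|$ and over $\tau_i>|J|$ gives
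\begin{equation}\label{haar}
U\mathbf 1_J\in C|J|^{1/s}S,\qquad\|W\mathbf 1_J\|\le C|J|^{1/q}.
\end{equation}
Fix $2\ge w_1>\dots>w_m\ge1$ and set
\[
g_j=w_jm\,U\mathbf 1_{J_j},\qquad K=\{g_1,\dots,g_m\},\qquad f=U\mathbf 1_{[0,1)}=\sum_j\frac{g_j}{mw_j}.
\]
Then $\|f\|_{\mathcal L_1(K)}\le1$ and $\co(K)\subset Cm^{1-1/s}S$. By \eqref{Ssmall},
\begin{equation}\label{Ksmall}
N^{\frac1s-\frac12}\,\nu_n\,\varepsilon_N(\co(K))\le C.
\end{equation}

\emph{Step 2: the norm.} For $0\le k\le N$, put $t_k=1-k/m\in[\frac12,1]$ and
\[
y_k=t_k^{-1/2}U\mathbf 1_{[k/m,1)},\qquad F_k=t_k^{-1/2}W\mathbf 1_{[k/m,1)}.
\]
By \eqref{haar}, we have $\|y_k\|,\|F_k\|\le C$ and $\|F_j-F_k\|^q\le C|j-k|/m$. Moreover,
\[
0\le F_j(y_k)=\sqrt{\frac{\min(t_j,t_k)}{\max(t_j,t_k)}}\le1-\frac{|j-k|}{2m}.
\]
Choose $\eta>0$, depending only on $s$, such that $\eta\|F_j-F_k\|^q\le|j-k|/(2m)$ and $\eta\|F_j+F_k\|^q\le1$ for all $j,k$. Define
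\[
\Psi(F)=\max_{0\le k\le N,\ \epsilon=\pm1}\big\{\epsilon F(y_k)+\eta\|F-\epsilon F_k\|^q\big\},\qquad D=\{F\in X':\Psi(F)\le1\}.
\]
The function $\Psi$ is even and convex, and
\[
\Psi(F_k)=1,\qquad\Psi(0)\le\tfrac14,\qquad\Psi(F)\ge|F(y_k)|.
\]
Choosing $\epsilon$ with $\epsilon F(y_0)\ge0$ shows that $D\subset CB_{X'}$. On $D+B_{X'}$, the function $\Psi$ is Lipschitz with a constant $L\ge1$ depending only on $s$. Hence
\begin{equation}\label{room}
F+L^{-1}(1-\Psi(F))B_{X'}\subset D\qquad\text{for all }F\in D.
\end{equation}
In particular $D\supset cB_{X'}$. Thus $\|x\|_\circ:=\sup_{F\in D}F(x)$ is a norm with the required equivalence constants. In this norm, $y_k$ and $F_k$ have norm one and $F_k(y_k)=1$.

\emph{Step 3: smoothness.} By the duality between smoothness and convexity of power type \cite{BCL}, condition \eqref{rho} implies
\[
\Big\|\frac{F+G}2\Big\|^q+c\|F-G\|^q\le\frac{\|F\|^q+\|G\|^q}2,\qquad F,G\in X',
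\]
with $c$ depending only on $s$ and $C_X$. Let $F,G\in D$. Applying this inequality to each term in the definition of $\Psi$ gives $\Psi(\frac{F+G}2)\le1-c\eta\|F-G\|^q$. By \eqref{room}, it follows that $\frac12(F+G)(x)\le1-c\|F-G\|^q$ whenever $\|x\|_\circ=1$. Young's inequality now yields
\[
\frac{F(x+y)+G(x-y)}2\le1-c\|F-G\|^q+\frac12\|F-G\|\,\|y\|\le1+C\|y\|_\circ^s.
\]
Taking the supremum over $F,G\in D$ completes the proof of (i).

\emph{Step 4: the run.} Let $0\le k\le N$, and suppose that the algorithm has selected $g_1,\dots,g_k$. Then $f-\sqrt{t_k}\,y_k\in X_k$ and $F_k$ vanishes on $X_k$. Every best approximation $f_k$ therefore satisfies
\[
\sqrt{t_k}=F_k(f-f_k)\le\|f-f_k\|_\circ\le\|\sqrt{t_k}\,y_k\|_\circ=\sqrt{t_k}.
\]
Hence $F_k$ is the peak functional of $f-f_k$, which is unique by (i). We have $F_k(g_j)=0$ for $j\le k$ and $F_k(g_j)=w_jt_k^{-1/2}$ for $j>k$, so the next selection is $g_{k+1}$. By induction, $\|f-f_N\|_\circ=2^{-1/2}$. Together with \eqref{Ksmall}, this proves (ii).
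\end{proof}

For $X=L_p(0,1)$ with $2<p<\infty$, we have $\nu_{X,n}\ge\vr(\ell_p^n)\ge cn^{1/2-1/p}$. So the polynomial loss removed in \cite{LZ} for the standard norm reappears for uniformly equivalent norms whose moduli of smoothness are at most $Ct^2$.

\section{Concluding Remarks}
The volume ratio determines the loss in the entropy estimates for the reduced basis greedy algorithm and the best EIM iterate. Up to renorming, it also determines the loss for the CGA. For smoothly parametrized families this loss disappears.

The lower bounds concern the geometric factor. They are attained at some step not exceeding $n$, by sets (and, for the CGA, norms) that depend on $n$. We do not claim that the dependence on the Lebesgue constants in \eqref{newEIM} and \eqref{newsmooth} is optimal.

\begin{thebibliography}{99}
\bibitem{BCL} K.~Ball, E.~A.~Carlen, and E.~H.~Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math., 115 (1994), pp.~463--482.
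\bibitem{BMNP} M.~Barrault, Y.~Maday, N.~C.~Nguyen, and A.~T.~Patera, \emph{An `empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations}, C. R. Math. Acad. Sci. Paris, 339 (2004), pp.~667--672.
\bibitem{BCDDPW} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Convergence rates for greedy algorithms in reduced basis methods}, SIAM J. Math. Anal., 43 (2011), pp.~1457--1472.
\bibitem{BM} J.~Bourgain and V.~D.~Milman, \emph{New volume ratio properties for convex symmetric bodies in $\mathbb R^n$}, Invent. Math., 88 (1987), pp.~319--340.
\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv., 7 (1973), pp.~345--356.
\bibitem{Carl} B.~Carl, \emph{Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces}, Ann. Inst. Fourier, 35 (1985), pp.~79--118.
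\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk, \emph{Greedy algorithms for reduced bases in Banach spaces}, Constr. Approx., 37 (2013), pp.~455--466.
\bibitem{Geiss} S.~Geiss, \emph{Grothendieck numbers and volume ratios of operators on Banach spaces}, Forum Math., 2 (1990), pp.~323--340.
\bibitem{Gilles} M.~A.~Gilles, \emph{Convergence rates for pivoted QR and LU}, arXiv:2607.26863.
\bibitem{GL} J.~A.~Grant and D.~S.~Leslie, \emph{On Thompson sampling for smoother-than-Lipschitz bandits}, in Proceedings of AISTATS, 2020.
\bibitem{Li} Y.~Li, \emph{A new analysis of empirical interpolation methods and Chebyshev greedy algorithms}, arXiv:2401.13985.
\bibitem{LS} Y.~Li and J.~W.~Siegel, \emph{Entropy-based convergence rates of greedy algorithms}, Math. Models Methods Appl. Sci., 34 (2024); arXiv:2304.13332.
\bibitem{LWZ} Y.~Li, Y.~Wang, and G.~Zhang, \emph{A stabilized empirical interpolation method}, arXiv:2612.41339.
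\bibitem{LZ} Y.~Li and G.~Zhang, \emph{Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces}, arXiv:2612.28766.
\bibitem{MMT} Y.~Maday, O.~Mula, and G.~Turinici, \emph{Convergence analysis of the generalized empirical interpolation method}, SIAM J. Numer. Anal., 54 (2016), pp.~1713--1731.
\bibitem{MP} V.~D.~Milman and G.~Pisier, \emph{Banach spaces with a weak cotype 2 property}, Israel J. Math., 54 (1986), pp.~139--158.
\bibitem{Nguyen} V.~K.~Nguyen, \emph{Greedy algorithms and Kolmogorov widths in Banach spaces}, arXiv:1804.03935.
\bibitem{PT} A.~Pajor and N.~Tomczak-Jaegermann, \emph{Volume ratio and other $s$-numbers of operators related to local properties of Banach spaces}, J. Funct. Anal., 87 (1989), pp.~273--293.
\bibitem{Pisier} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989.
\bibitem{SX} J.~W.~Siegel and J.~Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math., 24 (2024), pp.~481--537.
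\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, and F.~Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program., 161 (2017), pp.~307--345.
\bibitem{Tem} V.~N.~Temlyakov, \emph{Greedy algorithms in Banach spaces}, Adv. Comput. Math., 14 (2001), pp.~277--292.
\bibitem{Ullrich} M.~Ullrich, \emph{Sampling and entropy numbers in the uniform norm}, arXiv:2507.20770.
\bibitem{Woj} P.~Wojtaszczyk, \emph{On greedy algorithm approximating Kolmogorov widths in Banach spaces}, J. Math. Anal. Appl., 424 (2015), pp.~685--695.
\end{thebibliography}

\end{document}
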